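\documentclass[letterpaper,oneside,11pt]{article}

\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand*{\bN}{{\mathbb{N}}}
\newcommand*{\bC}{{\mathbb{C}}}
\newcommand*{\bE}{{\mathbb{E}}}
\newcommand*{\dist}{\delta}
\newcommand*{\eps}{\varepsilon}
\newcommand*{\ket}[1]{|#1\rangle}
\newcommand*{\ip}[2]{\langle #1|#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\title{On the Largest Trace Distance of\\ Repeated Quantum Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Let $\rho$ and $\sigma$ be finite-dimensional density operators whose
  nonzero eigenvalues, after removal of a common part, are at least $p>0$.
  We determine the exact maximum of the trace distance
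  $\dist(\rho^{\otimes n},\sigma^{\otimes n})$ for every $n$, every $p$, and
  every value of $\dist(\rho,\sigma)$. One pair of qutrit states attains it
  for all $n$. It follows that
  $\dist(\rho^{\otimes n},\sigma^{\otimes n})\le\sqrt{n/p}\,\dist(\rho,\sigma)$,
  with a constant that is optimal for each $p$. Thus Renner's classical
  bound $\sqrt{n/(2p)}\,\dist(\rho,\sigma)$ fails under this hypothesis. It
  remains valid if the two operators left after the removal have the same
  support.
\end{abstract}

\section{Preliminaries}

All Hilbert spaces in this note are finite-dimensional. For a density
operator $\rho$ and $n\in\bN$, we write $\rho^n:=\rho^{\otimes n}$ for the
state of $n$ independently prepared copies. The \emph{trace distance} is
\[
  \dist(\rho,\sigma):=\tfrac12\|\rho-\sigma\|_1 \ .
\]
We identify probability distributions with diagonal density operators, for
which $\dist$ is the variational distance. We use freely that a quantum
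channel does not increase the trace norm of a Hermitian operator (see,
e.g.,~\cite{NC}).

For a vector $a$, not necessarily normalized, let $[a]:=|a\rangle\langle a|$.
The operator $[a]-[b]$ has at most one positive eigenvalue $x$ and at most
one negative eigenvalue $-y$; we set $x$ or $y$ to zero if there is none. Let
\[
  e:=\|a\|^2-x=\|b\|^2-y\ge 0 \ ,
\]
and call $(x,y,e)$ the \emph{type} of the pair $(a,b)$. Computing the trace
of $([a]-[b])^2$ gives
\begin{equation}\label{eq:overlap}
  |\ip ab|^2=e\,(e+x+y) \ ,
\end{equation}
and hence
\begin{equation}\label{eq:pure}
  \bigl\|[a]-[b]\bigr\|_1^2=(x+y)^2=(\|a\|^2+\|b\|^2)^2-4|\ip ab|^2 \ .
\end{equation}
Every triple of nonnegative numbers is the type of a pair with $\ip ab\ge0$,
because the required Gram matrix has determinant $xy\ge0$.

\section{Main Result and Proof}

\subsection{The Optimal Bound for the Trace Distance}

Throughout, let $\eps:=\dist(\rho,\sigma)>0$. Nuradha, Bhalerao, Hirche,
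Wilde, and Xu~\cite{NBHWX} recently proved that arbitrary density operators
satisfy
\begin{equation}\label{eq:general}
  \dist(\rho^n,\sigma^n)\le 1-(1-\eps)^n \ .
\end{equation}
This bound is attained, and it is essentially linear in $n$ while $n\eps$ is
small. For probability distributions, Renner~\cite{Renner} showed that such
growth requires small probabilities. If $P(z),Q(z)\ge p>0$ whenever
$P(z)\ne Q(z)$, then
\begin{equation}\label{eq:renner}
  \dist(P^n,Q^n)\le
  \min\left(\sqrt{\frac{n+1/p}{\pi p}},\ \sqrt{\frac{n}{2p}}\right)\dist(P,Q) \ .
\end{equation}
Other classical square-root bounds are given in~\cite{FV}. The exact
classical maximum under Renner's hypothesis follows from a composition
theorem of Ghazi and Issa~\cite[Theorem~2]{GI}. We ask how
far~\eqref{eq:renner} extends to quantum experiments.

It is not enough to impose the hypothesis on the outcomes of an optimal
measurement. To see this, let $v:=(\ket0+\ket1+\ket2)/\sqrt3$ and
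\[
  \rho:=(1-\eps)[v]+\eps\,|1\rangle\langle1| \ ,\qquad
  \sigma:=(1-\eps)[v]+\eps\,|2\rangle\langle2| \ .
\]
The standard basis diagonalizes $\rho-\sigma$, and each of its outcomes has
probability at least $(1-\eps)/3$. However, the vector
$(\ket0-\ket1)/\sqrt2$ has probability $\eps/2$ under $\rho$ and zero under
$\sigma$. So $\dist(\rho^n,\sigma^n)\ge1-(1-\eps/2)^n$, which is again linear
growth.

We therefore impose the hypothesis on eigenvalues. We say that
$(\rho,\sigma)$ has \emph{floor} $p\in(0,1]$ if
\begin{equation}\label{eq:floor}
  \rho=\omega+\rho' \ ,\qquad \sigma=\omega+\sigma' \ ,\qquad
  \omega,\rho',\sigma'\ge0 \ ,
\end{equation}
where all nonzero eigenvalues of $\rho'$ and $\sigma'$ are at least $p$.
Distributions satisfying Renner's hypothesis have floor $p$, with $\omega$
their restriction to the values where they agree. Conversely, if the
operators in~\eqref{eq:floor} are diagonal and $\eps<p$, then $\rho'$ and
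$\sigma'$ have the same support, and Renner's hypothesis holds.

Our extremal example rotates one eigenvector into the kernel. For
$w,\theta\in(0,1]$, let $\phi:=\sqrt{1-\theta^2}\,\ket1+\theta\ket2$ and
\[
  \rho_{w,\theta}:=(1-w)\,|0\rangle\langle0|+w\,|1\rangle\langle1| \ ,\qquad
  \sigma_{w,\theta}:=(1-w)\,|0\rangle\langle0|+w\,[\phi] \ .
\]
This pair has floor $w$ and distance $w\theta$. Its tensor powers split into
blocks according to which copies are in the state $\ket0$. Each block is a
weighted pair of pure states, so~\eqref{eq:pure} gives
\[
  \dist(\rho_{w,\theta}^n,\sigma_{w,\theta}^n)=F_n(w,\theta):=
  \sum_{k=1}^n\binom nk w^k(1-w)^{n-k}\sqrt{1-(1-\theta^2)^k} \ .
\]

\begin{theorem}\label{thm:main}
  Let $p,\eps\in(0,1]$ and $w:=\max(p,\eps)$. Every pair $(\rho,\sigma)$
  with floor $p$ and distance $\eps$ satisfies, for all $n\in\bN$,
  \[
    \dist(\rho^n,\sigma^n)\le F_n(w,\eps/w) \ .
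  \]
  The pair $(\rho_{w,\eps/w},\sigma_{w,\eps/w})$ has floor $p$ and distance
  $\eps$, and it attains equality for all $n$.
\end{theorem}

For $\eps\ge p$ the bound equals~\eqref{eq:general}, so the new case is
$\eps<p$. Lemma~\ref{lem:compare} below is a stronger statement. It allows
unequal prior probabilities, and it makes use of the floor whenever the
operator norm $\|\rho-\sigma\|_\infty$ is below $p$.

\begin{corollary}\label{cor:const}
  Let $p\in(0,1]$ and $n\in\bN$. The smallest number $C_n(p)$ such that
  $\dist(\rho^n,\sigma^n)\le C_n(p)\,\dist(\rho,\sigma)$ for all pairs with
  floor $p$ is
  \[
    C_n(p)=\frac1p\,\bE\sqrt K \ ,
  \]
  where $K$ is binomially distributed with parameters $n$ and $p$. Moreover,
  \[
    \frac{n}{\sqrt{np+1-p}}\le C_n(p)\le\sqrt{\frac np} \ .
  \]
\end{corollary}

In particular, $C_n(p)\sim\sqrt{n/p}$ as $n\to\infty$. This exceeds the two
bounds in~\eqref{eq:renner} by the factors $\sqrt\pi$ and $\sqrt2$. Both
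bounds are violated, for small enough $\eps$, as soon as $n\ge2/p$. The
violation requires a change of support, as the next lemma shows.

\begin{lemma}\label{lem:support}
  Let $0<p<1/2$. Let $S_k$ be a random walk started at $0$, with steps
  $1,-1,0$ of probabilities $p,p,1-2p$. If $(\rho,\sigma)$ has floor $p$ and
  the operators $\rho',\sigma'$ in~\eqref{eq:floor} have the same support,
  then, for all $n\in\bN$,
  \[
    \dist(\rho^n,\sigma^n)\le G_n(p)\,\dist(\rho,\sigma) \ ,\qquad
    G_n(p):=\sum_{k=0}^{n-1}\Pr[S_k=0] \ .
  \]
  The constant $G_n(p)$ is optimal already for distributions satisfying
  Renner's hypothesis. Consequently,~\eqref{eq:renner} holds for all such
  $\rho$ and $\sigma$.
\end{lemma}

For equal supports this determines the best ratio, but we do not know the
exact maximum at a fixed $\eps$. The classical maximum is obtained by passing
from the floor to bounds on the likelihood ratio. Our last example shows
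that, under such bounds, classical pairs need not be extremal even among
states of full rank.

\begin{lemma}\label{lem:ratio}
  There are density operators $\rho,\sigma$ of full rank on $\bC^4$ with
  $\sigma/2\le\rho\le4\sigma$ such that
  \[
    \dist(\rho^4,\sigma^4)>\dist(P^4,Q^4)
  \]
  for all distributions $P,Q$ with $Q/2\le P\le4Q$ and
  $\dist(P,Q)=\dist(\rho,\sigma)$.
\end{lemma}

The closest earlier work is~\cite{NBHWX}. From it we take the idea of
splitting $(\rho,\sigma)$ into rank-one pairs without increasing the total
trace norm of the differences. Our Lemma~\ref{lem:decomp} refines
\cite[Lemma~3.5]{NBHWX} by limiting the number of pairs to the rank, which is
what lets us use the floor. The case $e'=0$ of our Lemma~\ref{lem:lip} is the
inequality of \cite[Lemma~3.4]{NBHWX}. The order of growth $\sqrt{n/p}$
alone, with a larger constant, can also be reached by combining the fidelity
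bound of~\cite{FvdG} with perturbation estimates for low-rank factorizations
such as those in~\cite{Tu}. The proof of Lemma~\ref{lem:support} uses the
classical simulation method of quantum metrology (see~\cite{DKG}) and
three-point distributions as in~\cite{GI}.

\subsection{Proof of Theorem~\ref{thm:main}}

The theorem cannot be proved by finding a channel that takes the extremal
pair to $(\rho,\sigma)$. Indeed, any two distinct pure states have floor $p$,
and for $w<1$ such a channel would have to send $|0\rangle\langle0|$ to both
of them. Instead, we split $(\rho,\sigma)$ into rank-one pairs, replace each
by a pair with a prescribed ratio $e/(x+y)$, and add up the new vectors
coherently. The replacement is justified by the following lemma.

\begin{lemma}\label{lem:lip}
  Let $(a,b)$ and $(a',b')$ have types $(x,y,e)$ and $(x,y,e')$, where
  $e'\le e$. Then, for any vectors $u$ and $v$,
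  \[
    \bigl\|[a\otimes u]-[b\otimes v]\bigr\|_1\le
    \bigl\|[a'\otimes u]-[b'\otimes v]\bigr\|_1
    +(e-e')\bigl\|[u]-[v]\bigr\|_1 \ .
  \]
\end{lemma}

\begin{proof}
  Let $r:=\|u\|^2$, $s:=\|v\|^2$, and $\nu:=\|[u]-[v]\|_1$. Then
  $|r-s|\le\nu\le r+s$ and $4|\ip uv|^2=(r+s)^2-\nu^2$.
  By~\eqref{eq:overlap} and~\eqref{eq:pure}, the left hand side is $N(e)$,
  where
  \begin{align*}
    N(e)^2&=\bigl((x+e)r+(y+e)s\bigr)^2-e(e+x+y)\bigl((r+s)^2-\nu^2\bigr)\\
    &=g^2+he+\nu^2e^2 \ ,
  \end{align*}
  with $g:=xr+ys$ and $h:=2g(r+s)-(x+y)((r+s)^2-\nu^2)$. We have
  \begin{align*}
    2g\nu-h&=(r+s-\nu)\bigl((x+y)(r+s+\nu)-2g\bigr) \ ,\\
    2g\nu+h&=(r+s+\nu)\bigl(2g-(x+y)(r+s-\nu)\bigr) \ .
  \end{align*}
  Both expressions are nonnegative, since $r+s+\nu\ge2\max(r,s)$ and
  $0\le r+s-\nu\le2\min(r,s)$. Hence $h=2g\nu\operatorname{Re}\zeta$ for a
  complex number $\zeta$ of modulus one that does not depend on $e$. Thus
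  $N(e)=|g+e\nu\zeta|$, and $N(e)\le N(e')+(e-e')\nu$.
\end{proof}

\begin{lemma}\label{lem:compare}
  Let $(\rho,\sigma)$ have floor $p$ and distance $\eps>0$. Let
  $\theta\in(0,1]$ be such that $\theta=1$ or
  $\|\rho-\sigma\|_\infty\le\theta p$. Then $w:=\eps/\theta\le1$ and, for all
  $n\in\bN$ and $\alpha,\beta\ge0$,
  \[
    \|\alpha\rho^n-\beta\sigma^n\|_1\le
    \|\alpha\rho_{w,\theta}^n-\beta\sigma_{w,\theta}^n\|_1 \ .
  \]
\end{lemma}

\begin{proof}
  We first construct a finite list $L$ of pairs $(a_i,b_i)$, of types
  $(x_i,y_i,e_i)$, such that
  \begin{equation}\label{eq:list}
    \rho=\sum_i[a_i] \ ,\qquad \sigma=\sum_i[b_i] \ ,\qquad
    \sum_ix_i=\sum_iy_i=\eps \ ,
  \end{equation}
  and, for every $i$,
  \begin{equation}\label{eq:large}
    e_i\ge e_i':=\frac{1-\theta}{2\theta}\,(x_i+y_i) \ .
  \end{equation}
  Let $m$ be the larger of the ranks of $\rho'$ and $\sigma'$, and write
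  $\rho'=AA^*$ and $\sigma'=BB^*$, where $A$ and $B$ have $m$ columns.
  Lemma~\ref{lem:decomp} provides unitaries $U$ and $V$ such that the columns
  $a_i$ of $AU$ and $b_i$ of $BV$ satisfy $\sum_i(x_i+y_i)=2\eps$. Also,
  $\sum_i(x_i-y_i)=\tr(\rho-\sigma)=0$. We complete the list by pairs with
  $a_i=b_i$ taken from a spectral decomposition of $\omega$. This
  gives~\eqref{eq:list}.

  Inequality~\eqref{eq:large} is trivial for the pairs with $a_i=b_i$, and
  for all pairs if $\theta=1$. So let $\theta<1$. Then $\rho'$ and $\sigma'$
  both have rank $m$. Otherwise some unit vector would lie in the support of
  one and in the kernel of the other, contradicting
  $\|\rho'-\sigma'\|_\infty<p$. It follows that $A^*A\ge pI$ and
  $B^*B\ge pI$. Hence each of the first $m$ pairs satisfies
  \[
    x_i+y_i+2e_i=\|a_i\|^2+\|b_i\|^2\ge2p \ .
  \]
  By Lemma~\ref{lem:jordan}, the positive parts of the operators
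  $[a_i]-[b_i]$ add up to the positive part of $\rho-\sigma$, and likewise
  for the negative parts. Thus $x_i,y_i\le\|\rho-\sigma\|_\infty\le\theta p$.
  Together these bounds give $x_i+y_i\le\theta(x_i+y_i+2e_i)$, which
  is~\eqref{eq:large}.

  From~\eqref{eq:list} we get $\sum_ie_i=1-\eps$ and $\sum_ie_i'=w-\eps$.
  Therefore
  \begin{equation}\label{eq:excess}
    \sum_i(e_i-e_i')=1-w \ ,
  \end{equation}
  and in particular $w\le1$. Let $L'$ be a second list, consisting of pairs
  $(a_i',b_i')$ of types $(x_i,y_i,e_i')$ with $\ip{a_i'}{b_i'}\ge0$, and of
  one further pair $(c,c)$ with $\|c\|^2=1-w$. We place the pairs of $L'$ in
  mutually orthogonal subspaces of a new Hilbert space.

  For any lists $L_1,\dots,L_n$ of pairs of vectors, define
  \[
    T(L_1,\dots,L_n):=\sum
    \bigl\|\alpha[u_1\otimes\dots\otimes u_n]
          -\beta[v_1\otimes\dots\otimes v_n]\bigr\|_1 \ ,
  \]
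  where the sum runs over all choices of one pair $(u_j,v_j)$ from each
  $L_j$. Summing Lemma~\ref{lem:lip} over $i$ and using~\eqref{eq:excess}, we
  find, for all $u$ and $v$,
  \[
    \sum_i\bigl\|[a_i\otimes u]-[b_i\otimes v]\bigr\|_1\le
    \sum_i\bigl\|[a_i'\otimes u]-[b_i'\otimes v]\bigr\|_1
    +\bigl\|[c\otimes u]-[c\otimes v]\bigr\|_1 \ .
  \]
  Take $u$ and $v$ to be the products of the other $n-1$ factors, multiplied
  by $\sqrt\alpha$ and $\sqrt\beta$. This shows that $T$ does not decrease
  when one of its arguments is changed from $L$ to $L'$. Let
  $\hat\rho:=[c]+\sum_i[a_i']$ and $\hat\sigma:=[c]+\sum_i[b_i']$. Then
  \begin{equation}\label{eq:chain}
    \|\alpha\rho^n-\beta\sigma^n\|_1\le T(L,\dots,L)\le T(L',\dots,L')
    =\|\alpha\hat\rho^n-\beta\hat\sigma^n\|_1 \ .
  \end{equation}
  The first step is the triangle inequality, and the last one uses the
  orthogonality of the subspaces.

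  Finally, let $a:=\sum_ia_i'$ and $b:=\sum_ib_i'$. These vectors are
  orthogonal to $c$, they satisfy $\|a\|^2=\|b\|^2=\eps+\sum_ie_i'=w$, and
  by~\eqref{eq:overlap},
  \[
    \ip ab=\sum_i\sqrt{e_i'(e_i'+x_i+y_i)}
    =\frac{\sqrt{1-\theta^2}}{2\theta}\sum_i(x_i+y_i)=w\sqrt{1-\theta^2} \ .
  \]
  Hence $([c]+[a],[c]+[b])$ is an isometric copy of
  $(\rho_{w,\theta},\sigma_{w,\theta})$. The channel that deletes the
  off-diagonal blocks between our subspaces maps this pair to
  $(\hat\rho,\hat\sigma)$. Applying it to each copy shows that the last term
  of~\eqref{eq:chain} is at most
  $\|\alpha\rho_{w,\theta}^n-\beta\sigma_{w,\theta}^n\|_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  The positive and negative parts of $\rho-\sigma$ both have trace $\eps$, so
  $\|\rho-\sigma\|_\infty\le\eps$. Lemma~\ref{lem:compare} therefore applies
  with $\theta=\min(1,\eps/p)$ and $\alpha=\beta=1/2$, which gives the bound.
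  The statement on equality is the definition of $F_n$, together with
  $w\ge p$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:const}]
  The quotient $\sqrt{1-(1-\theta^2)^k}/\theta$ is at most $\sqrt k$, and it
  tends to $\sqrt k$ as $\theta\to0$. Hence the supremum of
  $F_n(p,\eps/p)/\eps$ over $0<\eps\le p$ equals $\bE\sqrt K/p$. For
  $\eps>p$, concavity of $t\mapsto1-(1-t)^n$ gives
  \[
    \frac{F_n(\eps,1)}{\eps}=\frac{1-(1-\eps)^n}{\eps}
    \le\frac{\Pr[K\ge1]}{p}\le\frac{\bE\sqrt K}{p} \ .
  \]
  The formula for $C_n(p)$ now follows from Theorem~\ref{thm:main}. The upper
  estimate is Jensen's inequality. The lower one follows from H\"older's
  inequality $\bE K\le(\bE\sqrt K)^{2/3}(\bE K^2)^{1/3}$, with $\bE K=np$ and
  $\bE K^2=np\,(np+1-p)$.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:support} and~\ref{lem:ratio}}

\begin{proof}[Proof of Lemma~\ref{lem:support}]
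  Let $\Pi$ be the projector onto the common support, so that
  $\rho',\sigma'\ge p\Pi$. Any two states on the segment from $\rho$ to
  $\sigma$ also satisfy the hypothesis. By subdividing this segment and using
  the triangle inequality, we may assume $\eps<2p$.

  Write $\rho-\sigma=\eps(\mu_1-\mu_{-1})$, where $\mu_1$ and $\mu_{-1}$ are
  density operators with orthogonal supports. Since $\mu_1+\mu_{-1}\le\Pi$,
  there is a density operator $\mu_0$ with
  \[
    \tfrac12(\rho+\sigma)=p\mu_1+p\mu_{-1}+(1-2p)\mu_0 \ .
  \]
  Let $P(\pm1):=p\pm\eps/2$, $P(0):=1-2p$, and $Q(z):=P(-z)$. The channel
  that prepares $\mu_z$ on input $z$ maps $P$ to $\rho$ and $Q$ to $\sigma$.
  Thus $\dist(\rho^n,\sigma^n)\le\dist(P^n,Q^n)$. Under $P$, a path of length
  $k$ with $j$ steps up and $j$ steps down has probability
  $(p^2-\eps^2/4)^j(1-2p)^{k-2j}$, which is largest at $\eps=0$.
  Lemma~\ref{lem:walk} therefore gives $\dist(P^n,Q^n)\le G_n(p)\,\eps$.

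  For optimality, take instead $P(1):=p+\eps$, $P(-1):=p$,
  $P(0):=1-2p-\eps$, and $Q(z):=P(-z)$. This pair satisfies Renner's
  hypothesis, and Lemma~\ref{lem:walk} shows that
  $\dist(P^n,Q^n)/\eps\to G_n(p)$ as $\eps\to0$. In particular, $G_n(p)$ is
  at most the minimum in~\eqref{eq:renner}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ratio}]
  The pairs of states with $\sigma/2\le\rho\le4\sigma$ are exactly those of
  the form
  \[
    \rho=\tfrac43X+Y \ ,\qquad \sigma=\tfrac13X+2Y \ ,\qquad
    X,Y\ge0 \ ,\qquad \tr X=\tr Y=\tfrac37 \ .
  \]
  Here $\rho-\sigma=X-Y$. In the expansion of $\rho^4-\sigma^4$, a tensor
  product with $j$ factors $X$ and $4-j$ factors $Y$ has the coefficient
  $f_j:=(4^j-2^{4-j})/3^j$. Note that $f_0<0$, $-f_1=f_2=4/3$, and
  $f_3,f_4>0$.

  Let $x:=6/5$, $a:=(\sqrt{2x},1)$, and $b:=(\sqrt x,\sqrt2)$. Then
  $[a]-[b]=\diag(x,-1)$, and $(a,b)$ has type $(x,1,x+1)$. For small $t>0$,
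  put
  \[
    X:=tR\oplus(\tfrac37-t\tr R)\oplus0 \ ,\qquad
    Y:=tS\oplus0\oplus(\tfrac37-t\tr S) \ .
  \]
  We compare the \emph{quantum choice} $R=[a]$, $S=[b]$ with the
  \emph{classical choice} $R=\diag(x,0,x+1)$, $S=\diag(0,1,x+1)$. The two
  choices have the same $\tr R$, $\tr S$, and $\|R-S\|_1$, and hence the same
  $\eps$. The quantum choice gives states of full rank on $\bC^4$.

  In the classical choice, each value has weight only under $X$, only under
  $Y$, or equal weight under both. The three kinds have total weights $\eps$,
  $\eps$, and $3/7-\eps$. Let $(X',Y')$ be any other diagonal pair with the
  same $\eps$. The channel that sends the three kinds to the normalizations
  of $(X'-Y')_+$, $(Y'-X')_+$, and $\min(X',Y')$ maps $(X,Y)$ to $(X',Y')$.
  It thus suffices to show that the quantum choice gives a strictly larger
  value of $\|\rho^4-\sigma^4\|_1$ than the classical one.

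  Split $\rho^4-\sigma^4$ into blocks according to the direct sum in each
  factor, and let $k$ count the factors that lie in the first summand. The
  blocks with $k=0$ do not depend on the choice. A block with $k=1$ is a
  multiple of $f_{j+1}R+f_jS$. This operator is semidefinite or proportional
  to $R-S$, so its norm does not depend on the choice either. The blocks with
  $k\ge3$ contribute $O(t^3)$. Those with $k=2$ contribute
  \[
    6\,(\tfrac37)^2\,t^2\bigl(\|H_0\|_1+2\|H_1\|_1+\|H_2\|_1\bigr)+O(t^3) \ ,
  \]
  where
  $H_j:=f_{j+2}\,R\otimes R+f_{j+1}(R\otimes S+S\otimes R)+f_j\,S\otimes S$.
  The trace of each $H_j$ is the same for both choices, and $H_2\ge0$. With
  $D:=R-S$,
  \[
    H_1=(f_3+\tfrac43)\,R\otimes R-\tfrac43\,D\otimes D \ ,\qquad
    H_0=\tfrac43\,D\otimes D+(f_0-\tfrac43)\,S\otimes S \ .
  \]

  For the classical choice, the negative part of $H_1$ has trace $\frac43$,
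  and the positive part of $H_0$ has trace $\frac43x^2$. For the quantum
  choice, let $\ket0,\ket1$ be the standard basis of $\bC^2$. Evaluate $H_1$
  on $\ket{00}-2x\ket{11}$, which is orthogonal to $a\otimes a$, and $H_0$ on
  $2\ket{00}-x\ket{11}$, which is orthogonal to $b\otimes b$. After
  normalization, this shows that the two traces are at least
  $\frac43\cdot\frac{5x^2}{1+4x^2}$ and $\frac43\cdot\frac{5x^2}{4+x^2}$,
  respectively. Passing from the classical to the quantum choice therefore
  increases $2\|H_1\|_1+\|H_0\|_1$ by at least
  \[
    \frac83\,(x^2-1)\left(\frac{2}{1+4x^2}-\frac{x^2}{4+x^2}\right)
    =\frac83\cdot\frac{11}{25}\left(\frac{50}{169}-\frac9{34}\right)>0 \ .
  \]
  The assertion follows by taking $t$ small enough.
\end{proof}

\appendix

\section{Appendix: Some Auxiliary Facts}

\subsection{A Short Decomposition into Rank-One Pairs}

The argument below is a form of the hyperbolic cosine--sine decomposition
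(see~\cite{Higham}).

\begin{lemma}\label{lem:decomp}
  For any complex $d\times m$ matrices $A$ and $B$, there are $m\times m$
  unitaries $U$ and $V$ such that the columns $a_i$ of $AU$ and $b_i$ of $BV$
  satisfy
  \[
    \sum_{i=1}^m\bigl\|[a_i]-[b_i]\bigr\|_1=\|AA^*-BB^*\|_1 \ .
  \]
\end{lemma}

\begin{proof}
  By appending zero rows, we may assume $d\ge2m$. Both sides are continuous
  and the unitary group is compact, so it suffices to treat the dense set of
  cases where the $2m$ columns of $W:=(A\ \ B)$ are linearly independent.
  Restricting to their span, we may take $W$ to be invertible.

  Let $J:=\diag(I_m,-I_m)$ and $\Delta:=AA^*-BB^*=WJW^*$. Define $\Omega>0$
  by $|\Delta|=W\Omega W^*$. The identity
  $|\Delta|\,\Delta^{-1}|\Delta|=\Delta$ becomes $\Omega J\Omega=J$, that is,
  $J\Omega J=\Omega^{-1}$. Taking logarithms gives
  $J(\log\Omega)J=-\log\Omega$, so
  \[
    \log\Omega=\begin{pmatrix}0&M\\M^*&0\end{pmatrix}
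  \]
  for some $m\times m$ matrix $M$. Let $M=U\Lambda V^*$ be a singular value
  decomposition, with $\Lambda=\diag(\lambda_1,\dots,\lambda_m)$. Replacing
  $A$ and $B$ by $AU$ and $BV$ leaves $\Delta$ unchanged and turns $\Omega$
  into
  \[
    \begin{pmatrix}\cosh\Lambda&\sinh\Lambda\\
                   \sinh\Lambda&\cosh\Lambda\end{pmatrix} \ .
  \]
  Consequently,
  \[
    \|\Delta\|_1=\tr W\Omega W^*=\sum_{i=1}^m
    \Bigl((\|a_i\|^2+\|b_i\|^2)\cosh\lambda_i
      +2\operatorname{Re}\ip{a_i}{b_i}\sinh\lambda_i\Bigr) \ .
  \]
  For $r\ge|s|$ we have $r\cosh\lambda+s\sinh\lambda\ge\sqrt{r^2-s^2}$.
  By~\eqref{eq:pure}, the $i$th summand is thus at least
  $\|[a_i]-[b_i]\|_1$. The opposite inequality for the sum is the triangle
  inequality.
\end{proof}

\subsection{Uniqueness of the Positive and Negative Parts}

\begin{lemma}\label{lem:jordan}
  Let $\Delta=X-Y$, where $X,Y\ge0$ and $\tr(X+Y)=\|\Delta\|_1$. Then $X$ and
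  $Y$ are the positive part $\Delta_+$ and the negative part $\Delta_-$ of
  $\Delta$.
\end{lemma}

\begin{proof}
  The assumption gives $\tr X=\tr\Delta_+$. If $\Pi$ projects onto the
  support of $\Delta_+$, then $\tr\Delta_+=\tr\Pi X-\tr\Pi Y$. Hence
  $\tr(I-\Pi)X=\tr\Pi Y=0$. It follows that $X=\Pi X\Pi$ and $\Pi Y\Pi=0$, so
  $X=\Pi\Delta\Pi=\Delta_+$.
\end{proof}

\subsection{The Distance of Mirrored Three-Point Distributions}

\begin{lemma}\label{lem:walk}
  Let $P$ be a distribution on $\{1,-1,0\}$ with $\eps:=P(1)-P(-1)>0$ and
  $P(-1)>0$, and let $Q(z):=P(-z)$. If $S_k$ is the sum of $k$ independent
  samples from $P$, then
  \[
    \dist(P^n,Q^n)=\eps\sum_{k=0}^{n-1}\Pr[S_k=0] \ .
  \]
\end{lemma}

\begin{proof}
  The likelihood ratio of $n$ samples is $(P(1)/P(-1))^{S_n}$. By symmetry,
  $\dist(P^n,Q^n)=\Pr[S_n>0]-\Pr[S_n<0]=\bE\sgn S_n$. Moreover,
  \[
    \bE\sgn S_{k+1}-\bE\sgn S_k
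    =\eps\Pr[S_k=0]-P(-1)\Pr[S_k=1]+P(1)\Pr[S_k=-1] \ .
  \]
  The last two terms cancel, as one sees by reversing the sign of every step.
  Summing over $k$ completes the proof.
\end{proof}

\end{document}
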